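# iPALM with Lipschitz Step Sizes Can Need Exponentially Many Iterations for Multi-Instance Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

We study the cost of the inner loop in the method of Zhu, Liao, and Ng for sparse orthogonal multi-instance (MI) dimensionality reduction. This loop runs inertial proximal alternating linearized minimization (iPALM) until a stationarity residual falls below a tolerance $\epsilon$. We consider step sizes set by global block Lipschitz bounds. For every $N\ge12$ and every small $\epsilon$, we construct $N$ bags in the unit ball of $\mathbb R^4$ and a starting point of polynomial size for which the loop takes $\exp(\Omega(N/\epsilon))$ iterations. The example assumes a zero multiplier and a penalty parameter at least four times each of the sparsity and inertial weights. Under a slightly stronger step condition on the orthogonal block, we prove a matching upper bound $\exp(O(N/\epsilon))$ for data and starting points of this size, without assuming bounded iterates. Under that condition, skipping the classifier update whenever its gradient is already small makes the cost polynomial.

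## 1 Introduction

An MI training set consists of labeled bags of unlabeled instances (Dietterich, Lathrop, & Lozano-Pérez, 1997). To reduce the dimension of such data, Sun, Ng, and Zhou (2010) fit a sparse orthonormal projection together with a logistic classifier $w$, pooling the instance probabilities by a softmax. Zhu, Liao, and Ng (2018) solve this model by an augmented Lagrangian method, MI-ALM. Each outer iteration calls iPALM and waits for a small subgradient. Their theorem 2 asserts that the subgradients tend to zero but gives no rate. We determine how far that assertion can be made quantitative.

**1.1 Related Work on Alternating Methods.** The analyses of PALM (Bolte, Sabach, & Teboulle, 2014) and iPALM (Pock & Sabach, 2016) assume that the block Lipschitz constants stay bounded along the run. Summing the descent inequality then gives $O(\epsilon^{-2})$ iterations, with a factor that depends on the assumed bound. Kurdyka–Łojasiewicz arguments give asymptotic rates and bounds on the path length, with constants that depend on the instance. See Shi, Xu, and Baraniuk (2014) for bilinear logistic regression, and also Wang and Wang (2020) and Bento, Mordukhovich, Mota, and Soubeyran (2026).

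The standard lower bounds for first-order stationarity under a Lipschitz gradient are polynomial in $1/\epsilon$ (Vavasis, 1993; Cartis, Gould, & Toint, 2010; Carmon, Duchi, Hinder, & Sidford, 2020). The exponential example of Du et al. (2017) concerns the time to leave saddle points, where the gradient is already small. We know of no earlier superpolynomial lower bound for first-order stationarity of PALM on a bilinear model.

**1.2 Motivation.** The MI loss is bounded and $w$ is not penalized. The augmented Lagrangian is therefore not coercive in $w$, although the proof of theorem 2 in Zhu et al. (2018) uses coercivity. Moreover, the Lipschitz constant of the projection block grows like $\|w\|^2$. Growth of the classifier thus slows down the projection.

This alone does not make the loop long, since the gradient in $w$ may become small and the projection may then settle. We construct bags that prevent it from settling while $\|w\|$ grows by a factor $\exp(\Omega(N/\epsilon))$. Twelve bags suffice for a cost exponential in $1/\epsilon$, with a loss whose range and smoothness constant are bounded independently of $\epsilon$.

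Section 2 states the algorithm and the results. Section 3 describes the data sets, and section 4 concludes. The proofs are in the appendixes.

## 2 Iteration Complexity

**2.1 The Optimization Problem.** Let bag $i$ have instances $x_{i,k}\in\mathbb R^D$ and label $y_i\in\{0,1\}$. Fix the softmax parameter $\beta\ge0$, and put $\sigma(t)=1/(1+e^{-t})$, $\psi_0=e^{\beta\sigma}$, and $\psi_1=\sigma e^{\beta\sigma}$. Define

$$g(v)=\sum_{i=1}^N\left(\frac{\sum_k\psi_1(v^Tx_{i,k})}{\sum_k\psi_0(v^Tx_{i,k})}-y_i\right)^2. \tag{2.1}$$

The model minimizes $g(Aw)+\alpha\|A\|_1$ over $w\in\mathbb R^d$ and $A\in\mathrm{St}(d,D)=\{A\in\mathbb R^{D\times d}:A^TA=I\}$, where $\alpha>0$.

Each term of equation 2.1 is a smooth function of the bag averages of $\psi_0\ge1$ and $\psi_1$. Its Hessian therefore has norm at most $C_\beta\max_k\|x_{i,k}\|^2$, where $C_\beta\ge1$ depends only on $\beta$. For instances in the unit ball, $\nabla g$ is $C_\beta N$-Lipschitz, whatever the bag sizes.

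Fix an outer iteration of MI-ALM, with penalty parameter $\rho$, multiplier $\bar\Lambda$, and tolerance $\epsilon$. Up to an additive constant, the unscaled augmented Lagrangian at $V=(A,B,w)$ is

$$\mathcal L(V)=H(V)+\alpha\|B\|_1+I_{\rm St}(A),\qquad H(V)=g(Bw)+\frac\rho2\|A-B+\bar\Lambda/\rho\|_F^2,$$

where $I_{\rm St}$ is the indicator function of $\mathrm{St}(d,D)$. The stopping test of Zhu et al. (2018, inequality 2.5) is

$$\operatorname{Res}(V):=\min\{\|\xi\|_\infty:\xi\in\partial\mathcal L(V)\}\le\epsilon .$$

**2.2 iPALM Algorithm.** Write $\Delta A_j=A_{j+1}-A_j$, and similarly for $B$ and $w$. Start from $V_{-1}=V_0$ with $A_0\in\mathrm{St}(d,D)$. With inertial weight $\iota\ge0$, the iteration is

$$A_{j+1}\in\operatorname{Proj}_{\rm St}\big(A_j-[\nabla_AH(A_j,B_j,w_j)-\iota\Delta A_{j-1}]/a_j\big), \tag{2.2}$$

$$B_{j+1}=\operatorname{shrink}\big(B_j-[\nabla_BH(A_{j+1},B_j,w_j)-\iota\Delta B_{j-1}]/b_j,\ \alpha/b_j\big), \tag{2.3}$$

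$$w_{j+1}=w_j-[\nabla_wH(A_{j+1},B_{j+1},w_j)-\iota\Delta w_{j-1}]/c_j, \tag{2.4}$$

where shrink denotes entrywise soft thresholding. This is algorithm 2 of Zhu et al. (2018), with each subproblem multiplied by $\rho/\alpha^{(k)}$ in their notation. Thus $\iota=\rho\beta^{(k)}/\alpha^{(k)}$, which is $\rho/19$ in their experiments.

Let $l_B(w)$ and $l_w(B)$ be the least global Lipschitz constants of $B\mapsto\nabla_BH$ and $w\mapsto\nabla_wH$. With a margin $\gamma>1$, the requirements of that algorithm are

$$a_j\ge\gamma(\rho+\iota),\qquad b_j\ge\gamma(l_B(w_j)+\iota),\qquad c_j\ge\gamma(l_w(B_{j+1})+\iota). \tag{2.5}$$

These allow arbitrarily short steps, so a complexity statement must also fix their scale. If $\ell\ge1$ is a Lipschitz constant of $\nabla g$, then $l_B(w)\le\rho+\ell\|w\|^2$ and $l_w(B)\le\ell\|B\|_2^2$. Fix $\Gamma\ge1$. We call the steps *regular* if they satisfy condition 2.5 and, for one such $\ell$ and all $j$,

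$$a_j\le\Gamma,\qquad \frac{b_j}{\ell(1+\|w_j\|^2)},\ \frac{c_j}{\ell(1+\|B_{j+1}\|_2^2)}\in[1/\Gamma,\Gamma]. \tag{2.6}$$

For example, the choices $a_j=\gamma(\rho+2\iota)$, $b_j=\gamma(\rho+\iota+\ell)(1+\|w_j\|^2)$, and $c_j=\gamma(\iota+\ell)(1+\|B_{j+1}\|_2^2)$ are regular on every data set with $\Gamma=\gamma(1+\rho+2\iota)$.

**2.3 Lower and Upper Bounds.** The positive constants $c,C,\epsilon_0$ below depend only on $\beta,\rho,\gamma,\Gamma$.

**Theorem 1.** *Let $d\ge1$, $D\ge d+3$, $\bar\Lambda=0$, and $\alpha,\iota\le\rho/4$. For every $N\ge12$ and $0<\epsilon\le\epsilon_0$, there exist*

- *$N$ labeled bags, each with at most $CN\epsilon^{-4}\log N$ instances, all in the unit ball, and*
- *a starting point with $\mathcal L(V_0)\le N+Cd$ and $\|w_0\|\le C\epsilon^{-3}\log N$,*

*such that every run of equations 2.2 to 2.4 with regular steps satisfies*

$$\operatorname{Res}(V_j)>\epsilon\qquad\text{for all }0\le j\le\exp(cN/\epsilon).$$

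*If $\Gamma$ exceeds a constant depending on $\beta,\rho,\gamma$, the same holds for the run that takes equality throughout condition 2.5.*

The last sentence shows that the delay persists when the global Lipschitz constants are known exactly. The proof is in appendix A.

For the upper bounds, put $L_0=\mathcal L(V_0)$ and $R=1+\|w_0\|+\sqrt{L_0}+\|\bar\Lambda\|_2$. We strengthen the first part of condition 2.5 to $a_j\ge\gamma(\rho+2\iota)$. This is the usual form of the condition for an inertial step on a nonconvex term (Boţ, Csetnek, & László, 2016).

**Theorem 2.** *Take any data set, multiplier, and starting point, and use regular steps with $a_j\ge\gamma(\rho+2\iota)$. If $\operatorname{Res}(V_j)>\epsilon$ for $1\le j\le T$, then*

$$T\le C\ell L_0R^2\epsilon^{-2}\exp(CL_0/\epsilon).$$

Consider problems with fixed $d$, with $L_0=O(N)$, and with $\ell$ and $R$ polynomial in $N/\epsilon$. Under the parameter conditions of both theorems, the worst-case number of iterations is thus $\exp(\Theta(N/\epsilon))$.

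One extra test removes the exponential factor.

**Theorem 3.** *Modify equation 2.4 by setting $w_{j+1}=w_j$ whenever $\|\nabla_wH(A_{j+1},B_{j+1},w_j)\|\le\epsilon$. Under the hypotheses of theorem 2, the modified iteration satisfies*

$$T\le C\ell L_0\epsilon^{-2}(R+L_0/\epsilon)^2 .$$

The modified loop has the same stopping test, so it can be used in MI-ALM without other changes. Theorems 2 and 3 are proved in appendix B.

## 3 Synthetic Data Sets

**3.1 The Mechanism.** We first describe the example informally, for $D=4$ and $d=1$. Its loss has a thin helical valley around the ray through $(1,1,1,0)$. On this ray, the $\ell_1$ penalty exerts no sideways force within the first three coordinates. The loss falls by only $O(\epsilon)$ each time $w$ doubles, so $N$ bags can pay for about $N/\epsilon$ doublings.

As $w$ grows, the valley floor turns and $B$ lags behind it. The residual rotates without becoming small. The fourth coordinate of $Bw$ stays almost constant and supplies the intercept needed to draw a tight helix with sigmoids.

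Winding valleys are a classical source of difficult trajectories (Vavasis, 1993; Absil, Mahony, & Andrews, 2005), and approximation by steep sigmoids is also classical (Cybenko, 1989). Here the valley must span exponentially many orders of length, cost only $O(N)$ in total loss, and work for all regular steps.

**3.2 The Bags.** Write $v=(p,z,q)\in\mathbb R\times\mathbb R^2\times\mathbb R$ in an orthonormal basis whose first vector is $(1,1,1,0)/\sqrt3$ and whose last is $(0,0,0,1)$. In this basis, the all-ones vector is $(\sqrt3,0,1)$.

We first fix a large constant $\kappa$ and then take $\epsilon$ small. Constants in $O(\cdot)$ and $\asymp$ depend only on $\beta,\rho,\gamma,\Gamma$, and **not on $\kappa$**. The notation $o(\cdot)$ refers to $\epsilon\to0$ with $\kappa$ fixed, uniformly in $N$, $\alpha$, $\iota$, $\ell$, and the iteration. Set

$$\eta=\kappa^{-3},\quad \delta=\kappa^8\epsilon,\quad \theta=\eta\delta,\quad m=\lfloor (N-3)/9\rfloor\ge N/20,\quad K=m/\delta,$$

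$$h=\theta^{-2}\log N,\qquad M=\kappa h,\qquad w_0=M/(\eta^2\theta).$$

Let $B_*$ be the positive root of

$$\rho(B_*-1)+\sqrt3\,\alpha=\delta/B_*. \tag{3.1}$$

Then $0.56<B_*\le2$ for small $\epsilon$. Put $u(s)=(\cos s,\sin s)$ and $U(s)=(\sin s,-\cos s)$, so that $U'=u$. Consider the eight functions

$$\Phi(v)=\delta\theta\,\varphi\!\left(\frac1\theta\log\frac{p+\omega^Tz}{q}\right) \tag{3.2}$$

given, for $i=1,2$ and both signs, by

$$\omega=\pm e_i,\quad \varphi(s)=-\frac s8\mp\frac{\kappa\eta^2}{2}U_i(s),\qquad\text{or}\qquad \omega=\pm2\sqrt{\kappa/\theta}\,e_i,\quad \varphi(s)=-\frac s8 .$$

The data set has three parts.

1. For each $\Phi$, it contains $m$ copies of a positive bag whose loss approximates $\Phi/m$ up to a constant. These bags are specified in appendix A.
2. Three bags contain the single instance $(0,0,1/M)$ and have labels $1,1,0$.
3. The remaining bags, at least $m$ in number, are positive and contain the single instance $(1,0,0)$.

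Define $\chi(t)=6t\sigma'(t)(\sigma(t)-2/3)$, and let $\Omega$ be the region

$$w_0B_*/2\le p\le2e^Kw_0B_*,\qquad \|z\|\le2\eta^2\theta p,\qquad M/2\le q\le M .$$

**Lemma 1.** *For large $\kappa$ and small $\epsilon$, the bags in part 1 can be chosen with $\lceil mh/(\delta\theta)\rceil$ instances each, all of norm at most $2/\kappa$, such that on $\Omega$, with $s=\theta^{-1}\log(p/q)$,*

$$p\,\partial_pg=-\delta+O(\eta^3\delta),\qquad q\,\partial_qg=\chi(q/M)+\delta+O(\eta^3\delta),$$

$$p\,\nabla_zg=\kappa\eta^2\delta\left(\frac{z}{\eta^2\theta p}-u(s)+O(\eta)\right).$$

## 4 Conclusion

With regular steps and the parameter conditions above, the inner loop of MI-ALM terminates, but its worst-case cost is exponential in $N/\epsilon$. Skipping classifier updates whose gradients are already below the tolerance gives a polynomial bound.

The lower bound uses a chosen starting point and makes no claim about typical data. It does not cover line searches based on local curvature. Nor does it cover the formula for $b_j$ in the experiments of Zhu et al. (2018), which is linear in $\|w\|$ and so violates condition 2.5 for large $w$. We leave open whether the power $\epsilon^{-4}$ in theorem 3 is optimal.

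## Appendix A: The Lower Bound

We first show that one bag can reproduce a monotone profile together with its derivative. The *score* of an instance $x$ is $v^Tx$.

**Lemma 2.** *Let $0<\delta',\theta\le1$, $h\ge1$, and $n\in\mathbb N$. Let $W:[t_0-1,t_1+1]\to[1/4,3/4]$ be $C^2$, with $-\delta'\le W'\le0$ and $|W''|\le\delta'/\theta$. There are $\tau_1,\dots,\tau_n\in[t_0-1,t_1+1]$ such that the loss $G(t,r)$ of a positive bag with scores $r(e^{t-\tau_k}-1)$ satisfies*

$$|\partial_tG-W'(t)|+|r\,\partial_rG|=O\!\left(\frac{\delta'}{\theta h}+e^{-h/8}+\frac hn\right)$$

*for $t\in[t_0,t_1]$ and $r\in[h/2,h]$. The constant depends only on $\beta$.*

**Proof of Lemma 2.** The function $Q(f)=\big((1-f)/(1-f+e^\beta f)\big)^2$ is a decreasing diffeomorphism of $(0,1)$. Hence $F=Q^{-1}\circ W$ satisfies $0\le F'=O(\delta')$ and $F''=O(\delta'/\theta)$. Regard $F$ as a probability distribution function by placing the missing mass at the two endpoints.

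For $\psi\in\{\psi_0,\psi_1\}$, put

$$I_\psi(t,r)=\int\psi(s)\,dF(\tau),\qquad s=r(e^{t-\tau}-1),\qquad J=\psi(\infty)-\psi(-\infty).$$

The integrands of $\partial_tI_\psi$ and $r\partial_rI_\psi$ are $(s+r)\psi'(s)$ and $s\psi'(s)$. Both $\psi'$ and $\psi''$ are $O(e^{-|s|})$.

Where $|t-\tau|\ge1$, we have $|s|\ge r/2\ge h/4$. There these two integrands are $O(e^{-h/8})$, as is the difference between $\psi(s)$ and its limit on the corresponding side.

Where $|t-\tau|<1$, substitute $|d\tau|=|ds|/(s+r)$. Here $s+r\asymp h$, and $F'(\tau)=F'(t)+O(\delta'|s|/(\theta h))$. The range of $s$ contains $(-h/4,h/4)$. Integration gives

$$I_\psi=\psi(-\infty)+JF(t)+O(E),\qquad \partial_tI_\psi=JF'(t)+O(E),\qquad r\partial_rI_\psi=O(E), \tag{A.1}$$

with $E=\delta'/(\theta h)+e^{-h/8}$.

Choose quantiles $\tau_k$ whose empirical distribution function is within $1/n$ of $F$. Each of the three integrands has total variation $O(h)$ in $\tau$. Thus equation A.1 holds for the empirical averages with $E+h/n$ in place of $E$.

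Finally, $G=(1-I_{\psi_1}/I_{\psi_0})^2$ for these averages, and $I_{\psi_0}\ge1$. At the leading terms of equation A.1, this expression equals $Q(F(t))=W(t)$. The chain rule proves the lemma. □

**Proof of Lemma 1.** We first differentiate the functions in equation 3.2:

$$p\,\partial_p\Phi=\frac{\delta\varphi'\,p}{p+\omega^Tz},\qquad p\,\nabla_z\Phi=\frac{\delta\varphi'\,p}{p+\omega^Tz}\,\omega,\qquad q\,\partial_q\Phi=-\delta\varphi' .$$

Put $\zeta=z/(\theta p)$. On $\Omega$ we have $\|\zeta\|\le2\eta^2$ and $p/(p+\omega^Tz)=1+o(1)$.

For $\omega=\pm e_i$, the argument of $\varphi$ is $s+O(\eta^2)$, so

$$\varphi'=-\tfrac18\mp\tfrac12\kappa\eta^2u_i(s)+O(\kappa\eta^4).$$

This pair contributes $-\kappa\eta^2\delta u_i(s)+O(\kappa\eta^4\delta)+o(\delta)$ to $p\,\partial_{z_i}$. The pair $\omega=\pm\lambda e_i$, with $\lambda=2\sqrt{\kappa/\theta}$, contributes

$$-\frac{\delta\lambda}8\left(\frac1{1+\lambda\theta\zeta_i}-\frac1{1-\lambda\theta\zeta_i}\right)=\kappa\delta\zeta_i+o(\delta).$$

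The eight values of $\varphi'$ sum to $-1+O(\kappa\eta^4)$, and $\kappa\eta^4\le\eta^3$.

Part 2 of the data has loss $3(\sigma(q/M)-2/3)^2+2/3$ and contributes exactly $\chi(q/M)$ to $q\,\partial_qg$. Part 3 contributes $O(Npe^{-2p})=o(\delta)$ to $p\,\partial_pg$, since $p\ge h$. It therefore suffices to realize each $\Phi$ with error $o(\delta)$ in the three scaled derivatives.

Let $t_0=\log(w_0B_*/M)-1$ and $t_1=t_0+K+3$. On $\Omega$,

$$t=\log\frac{p+\omega^Tz}{q}\in[t_0,t_1],\qquad r=\frac{hq}{M}\in[h/2,h].$$

We have $-1/4\le\varphi'\le0$ and $|\varphi''|\le1$. The function $\delta\theta\varphi(t/\theta)/m$ varies by at most $(K+5)\delta/(4m)\le1/2$ on $[t_0-1,t_1+1]$. After adding a constant, it is an admissible $W$ in lemma 2, with $\delta'=\delta/m$.

Take $n=\lceil mh/(\delta\theta)\rceil$. The scores in lemma 2 are those of the instances

$$\frac hM\,(e^{-\tau_k},\ e^{-\tau_k}\omega,\ -1).$$

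Their norms are at most $2/\kappa$, because $e^{-\tau_k}=O(\theta)$ and $\theta\|\omega\|=o(1)$. The total error of the $m$ copies, in each scaled derivative, is

$$O\!\left((1+\|\omega\|)\Big(\frac{\delta}{\theta h}+me^{-h/8}+\frac{mh}n\Big)\right)=O\big((1+\|\omega\|)\delta\theta\big)=o(\delta).\qquad\square$$

**Proof of Theorem 1.** We treat $D=4$, $d=1$ first. Subscripts $p,z,q$ denote components in the basis of section 3.2.

Since $\chi(\log2)=0$ and $\chi'(\log2)>0$, there is $q_*=M(\log2+o(1))$ with $\chi(q_*/M)=-\delta$. For a pair $(B,w)$, define

$$Y=\frac{wB_q}{q_*}-1,\qquad Z=\frac{B_z}{\eta^2\theta B_*},\qquad S=\frac1\theta\log\frac{wB_*}{q_*}.$$

Let $C_1=3\Gamma\gamma/(\gamma-1)$. We show that the following conditions pass from iteration $j$ to $j+1$ as long as $w_0\le w_j\le e^Kw_0$.

- **(i)** $|B_p-B_*|\le\eta^2\delta$ and $|Y|\le\eta^2\delta$.
- **(ii)** $\|Z-u(S)\|\le1/2$ and $-\langle Z,u'(S)\rangle\ge\kappa^{-2}$.
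- **(iii)** Both $A_j$ and $A_{j-1}$ satisfy $A_p>0$ and $\|(A_z,A_q)\|\le80\eta^3\delta$.
- **(iv)** $\|\Delta B_{j-1}\|\le\eta^3\delta$ and $0\le\Delta w_{j-1}\le C_1\delta/(\ell w_j)$.

They hold at the starting point given by $w=w_0$, $A=(1,0,0)$, $B_p=B_*$, $Y=0$, and $Z=u(S)-u'(S)/4$.

Assume them at iteration $j$, and write $(B,w)=(B_j,w_j)$. Then $v=wB\in\Omega$, and

$$s=S+O(\eta),\qquad 0<B_q=q/w\le\eta^3\delta,\qquad \|(B_z,B_q)\|\le4\eta^3\delta. \tag{A.2}$$

*The $A$-step.* The vector $A_{j+1}$ is the normalization of $(a_j-\rho+\iota)A_j-\iota A_{j-1}+\rho B$. The $p$-component of the latter is $a_j-\rho+\rho B_*+o(1)\ge a_j-0.45\rho$. Since $2\iota\le\rho/2$, its other components have norm at most

$$\big(80(a_j-\rho+2\iota)+4\rho\big)\eta^3\delta\le80(a_j-0.45\rho)\eta^3\delta .$$

This proves condition iii at $j+1$.

*The $B$-step.* Put $P=\nabla_BH(A_{j+1},B,w)+\alpha(\sqrt3,0,1)-\iota\Delta B_{j-1}$. Lemma 1, equations 3.1 and A.2, and conditions iii and iv give

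$$P_p=\Big(\rho+\frac{\delta}{B_pB_*}\Big)(B_p-B_*)+O(\eta^3\delta),\qquad P_q=\frac wq\big(\bar\chi Y+O(\eta^3\delta)\big),$$

$$P_z=\frac{\kappa\eta^2\delta}{B_*}\big(Z-u(S)+O(\eta)\big). \tag{A.3}$$

Here $\bar\chi\asymp1$ comes from the mean value theorem for $\chi$. The term $\alpha$ in $P_q$ is absorbed by using $q/w\le\eta^3\delta$.

Let $B^+=B-P/b_j$, and let $Y^+,Z^+$ correspond to $(B^+,w)$. Since $b_j\asymp\ell w^2$,

$$\begin{aligned}
B_p^+-B_*&=(1-\mu_p)(B_p-B_*)+\mu_pO(\eta^3\delta), &\mu_p&\asymp1/(\ell w^2),\\
Y^+&=(1-\mu_q)Y+\mu_qO(\eta^3\delta), &\mu_q&\asymp1/(\ell M^2),\\
Z^+&=(1-\mu)Z+\mu\big(u(S)+O(\eta)\big), &\mu&\asymp\kappa/(\eta\ell w^2).
\end{aligned} \tag{A.4}$$

All three rates lie in $(0,1)$ for small $\epsilon$. For large $\kappa$, it follows that $(B^+,w)$ satisfies condition i and $\|Z^+-u(S)\|\le1/2$.

In particular, all four entries of $B^+$ in the original basis are positive. Soft thresholding therefore gives exactly $B_{j+1}=B^+$. Also $\|P\|=O(w)$, so $\|\Delta B_j\|=O(1/w_0)\le\eta^3\delta$.

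*The $w$-step.* Apply lemma 1 at $v=wB^+\in\Omega$. It gives

$$w\,\nabla_wH=p\,\partial_pg+z^T\nabla_zg+q\,\partial_qg=-\delta+O(\eta^2\delta)\in[-2\delta,-\delta/2].$$

We have $\ell/\Gamma\le c_j\le10\Gamma\ell$ and $\iota/c_j\le1/\gamma$. Hence

$$\frac{\delta}{20\Gamma\ell w}\le\Delta w_j\le\Big(2\Gamma+\frac{C_1}\gamma\Big)\frac{\delta}{\ell w}=(C_1-\Gamma)\frac{\delta}{\ell w}. \tag{A.5}$$

Since $w_{j+1}/w=1+o(1)$, condition iv follows.

The change in $w$ adds $O(\delta/(\ell w^2))$ to $Y^+$. This is $\mu_qO(\eta^3\delta)$, because $M/w\le\eta^3\delta$. It is absorbed by the error in equation A.4, so condition i follows as well.

*The lag.* By inequality A.5, $\nu=S_{j+1}-S\asymp1/(\eta\ell w^2)\asymp\mu/\kappa$, and $\nu=o(1)$. Thus

$$\|Z^+-u(S+\nu)\|\le(1-\mu)/2+\mu\,O(\eta+1/\kappa)\le1/2 .$$

Next use $u'(S+\nu)=u'(S)-\nu u(S)+O(\nu^2)$ and $\langle Z^+,u(S)\rangle\ge1/2$. We obtain

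$$-\langle Z^+,u'(S+\nu)\rangle\ge(1-\mu)\kappa^{-2}-O(\mu\kappa^{-3})+\nu/2-O(\nu^2)\ge\kappa^{-2}$$

for large $\kappa$. This proves condition ii and completes the induction.

*The residual.* Suppose $w_j\le e^Kw_0$. Since $B_j$ has positive entries, every subgradient of $\mathcal L$ at $V_j$ has the same $B$-block. Its $z$-component obeys equation A.3, because replacing $A_{j+1}$ by $A_j$ and removing the inertial term change it by $O(\eta^3\delta)$.

Condition ii and $u\perp u'$ give $\|Z-u(S)\|\ge\kappa^{-2}$. The $B$-block therefore has Euclidean norm at least

$$\frac{\kappa\eta^2\delta}{B_*}\cdot\frac{\kappa^{-2}}2\ge\frac{\kappa\epsilon}4 .$$

It has four entries, so $\operatorname{Res}(V_j)\ge\kappa\epsilon/8>\epsilon$.

By inequality A.5, $\Delta w_j\le1$. Hence $w_j\le e^Kw_0$ for all $j\le e^K$, and $K\ge N/(20\kappa^8\epsilon)$. The bounds on $w_0$, $\mathcal L(V_0)$, and the bag sizes follow from their definitions.

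*Other dimensions.* Pad the instances and $w_0$ with zeros. Append diagonal blocks $I_{d-1}$ to $A_0$ and $(1-\alpha/\rho)I_{d-1}$ to $B_0$, followed by zero rows. Equations 2.2 to 2.4 preserve this block structure and leave the appended blocks fixed. The argument above applies to the first block.

*Exact Lipschitz constants.* The second derivative of $(1-\sigma)^2$ at zero is $1/8$. All instances outside part 3 have norm at most $2/\kappa$. If $B_p\ge1/2$ and $\|B\|\le3$, then for $\kappa$ large in terms of $\beta$,

$$B^T\nabla^2g(0)B\ge m/32-36C_\beta N/\kappa^2\ge N/1000 .$$

Thus $l_w(B)$ and the least Lipschitz constant $\ell_g$ of $\nabla g$ are both comparable to $N$, with constants depending only on $\beta$. Also $|l_B(w)-\ell_gw^2|\le\rho$. At each step of the induction, equality in condition 2.5 therefore implies condition 2.6 with $\ell=C_\beta N$, provided that $\Gamma$ exceeds a constant depending on $\beta,\rho,\gamma$. □

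## Appendix B: The Upper Bounds

Unmarked matrix norms in this appendix are Frobenius norms. Put

$$e_j=a_j\|\Delta A_j\|^2+b_j\|\Delta B_j\|^2+c_j\|\Delta w_j\|^2,\qquad e_{-1}=0,\qquad R_j=R+\|w_j\|.$$

**Proof of Theorem 2.** We begin with the standard inertial descent argument (Boţ et al., 2016; Pock & Sabach, 2016). Let

$$E_j=\mathcal L(V_j)+\frac\iota2\|V_j-V_{j-1}\|^2\ge0 .$$

In each block, compare the minimizer of the proximal subproblem with the previous point. Then apply the descent lemma and $2\langle x,x'\rangle\le\|x\|^2+\|x'\|^2$. Using strong convexity of the $B$- and $w$-subproblems, we get

$$\begin{aligned}E_j-E_{j+1}\ge{}&\frac{a_j-\rho-2\iota}2\|\Delta A_j\|^2+\Big(b_j-\frac{l_B(w_j)}2-\iota\Big)\|\Delta B_j\|^2\\&+\Big(c_j-\frac{l_w(B_{j+1})}2-\iota\Big)\|\Delta w_j\|^2\ \ge\ \frac{\gamma-1}{2\gamma}\,e_j .\end{aligned}$$

Consequently,

$$\sum_je_j\le CL_0,\qquad \mathcal L(V_j)\le L_0. \tag{B.1}$$

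The second bound gives $\|B_j\|_2\le CR$. Since $g\ge0$ has an $\ell$-Lipschitz gradient, it also gives $\|\nabla g(B_jw_j)\|^2\le2\ell g(B_jw_j)\le2\ell L_0$.

The optimality conditions of the three subproblems provide $\xi\in\partial\mathcal L(V_{j+1})$ with

$$\begin{aligned}
\xi_A&=\nabla_AH(V_{j+1})-\nabla_AH(V_j)-a_j\Delta A_j+\iota\Delta A_{j-1},\\
\xi_B&=\nabla_BH(V_{j+1})-\nabla_BH(A_{j+1},B_j,w_j)-b_j\Delta B_j+\iota\Delta B_{j-1},\\
\xi_w&=\nabla_wH(V_{j+1})-\nabla_wH(A_{j+1},B_{j+1},w_j)-c_j\Delta w_j+\iota\Delta w_{j-1}.
\end{aligned}$$

The gradient of $g(Bw)$ in $B$ is $\nabla g(Bw)w^T$. Hence

$$\begin{aligned}
\|\xi_A\|&\le2a_j\|\Delta A_j\|+\rho\|\Delta B_j\|+\iota\|\Delta A_{j-1}\|,\\
\|\xi_B\|&\le2b_j\|\Delta B_j\|+\big(\ell\|B_{j+1}\|_2\|w_j\|+\sqrt{2\ell L_0}\big)\|\Delta w_j\|+\iota\|\Delta B_{j-1}\|,\\
\|\xi_w\|&\le2c_j\|\Delta w_j\|+\iota\|\Delta w_{j-1}\|.
\end{aligned}$$

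By condition 2.6, each right side is at most $C\sqrt\ell\,R_j\sqrt{e_j+e_{j-1}}$. For $0\le j<T$, one of them exceeds $\epsilon$. Together with inequality B.1, this yields

$$\sum_{j<T}\frac1{\ell R_j^2}\le\frac{CL_0}{\epsilon^2}. \tag{B.2}$$

Moreover, $\sum_j\ell\|\Delta w_j\|^2\le CL_0$. For every $J\le T$, the Cauchy–Schwarz inequality now gives

$$\log\frac{R_J}{R_0}\le\sum_{j<T}\frac{\|\Delta w_j\|}{R_j}\le\Big(\sum_{j<T}\ell\|\Delta w_j\|^2\Big)^{1/2}\Big(\sum_{j<T}\frac1{\ell R_j^2}\Big)^{1/2}\le\frac{CL_0}\epsilon .$$

Thus $R_j\le2R\exp(CL_0/\epsilon)$ for $j\le T$. Substitution in inequality B.2 proves the theorem. □

**Proof of Theorem 3.** A skipped update has $\Delta w_j=0$, so inequality B.1 and the bounds on $\xi_A$ and $\xi_B$ remain valid. At such an iteration, the $w$-block of the subgradient is $\nabla_wH(V_{j+1})$, which has norm at most $\epsilon$. If the stopping test fails, it must therefore fail in the $A$- or $B$-block. Hence inequality B.2 also remains valid.

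When the update is not skipped, equation 2.4 gives $\epsilon<c_j\|\Delta w_j\|+\iota\|\Delta w_{j-1}\|$. In both cases,

$$\epsilon\|\Delta w_j\|\le c_j\|\Delta w_j\|^2+\iota\|\Delta w_j\|\|\Delta w_{j-1}\|\le2e_j+e_{j-1}.$$

Summing gives $R_j\le2R+CL_0/\epsilon$ for all $j$. Substitution in inequality B.2 completes the proof. □
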